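# Competitive Warm Start of Chronological Branch and Bound for Model Predictive Control of Hybrid Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In hybrid Model Predictive Control (MPC), branch and bound can be warm started by shifting in time the leaves of the previous search tree and their dual bounds. Inherited bounds eventually become too weak, and some Quadratic Program (QP) must be solved again: that of the leaf, that of the root, or one in between. This paper asks how close an online choice can come to the best choice in hindsight.

For every horizon $T\ge2$, we first give an exactly modeled two-state system on which the warm start of Marcucci and Tedrake solves $2^{T-1}$ QPs per step, while a cold start solves three. We then construct a policy that branches in chronological order and solves $O(\log n\log\log n)$ times as many QPs as a clairvoyant schedule, where $n$ is the number of binaries in the horizon. This holds for every mixed logical dynamical system and all model errors that preserve feasibility. The schedule also branches chronologically, and may rely on an old bound only while every newer solve in the same subtree would prune as well. For deterministic policies that observe only bounds and binary-feasible solutions, a ratio $\Omega(\log n)$ is unavoidable, and this becomes $\Omega(n)$ if the condition on old bounds is dropped.

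## I. Introduction

Hybrid MPC solves a Mixed-Integer Quadratic Program (MIQP) at every sampling time, usually by Branch and Bound (B&B). Marcucci and Tedrake [1] showed that the frontier of the B&B tree and its dual solutions can be carried from one MIQP to the next by a shift in time. In their experiments the frontier keeps a stable size, and the warm start beats a cold start even in the worst trials.

They also note that shifted bounds decay, so that some QPs have to be solved again. Their algorithm always re-solves the leaf whose bound has failed. However, one QP at an ancestor might renew the bounds of many leaves at once. The ancestor's relaxation is weaker, so its bound may fail sooner, and how much sooner depends on future disturbances. A cold start always returns to the root, and the warm start of [1] never moves up the tree.

We ask how many re-solves are really needed, and whether they can be chosen without knowing the future.

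### A. Related Works

The reuse of a B&B tree for perturbed problems goes back to Schrage and Wolsey [3], and was developed into a warm start in [4], [5]. The method of [5] includes heuristics that shrink an overgrown frontier. Related operations appear in the compression of a single tree [6] and in incremental verification of neural networks [7]. Recently, Deza, Badilla, and Dey [8] extended the bounds of [3] to perturbations of all problem data. They select the subtree whose stored multipliers give the best bound, whereas we decide which multipliers to recompute.

In hybrid MPC, the alternatives to [1] include propagating the optimal branch [9] and accumulating Benders cuts [10]. The work of B&B on a given parametric problem can be certified offline [11]. We know of no earlier guarantee that compares the work of a B&B warm start with the best reuse in hindsight.

Our problem resembles online leasing and covering [12], [13], and the repair of certificates in kinetic data structures [14]. Unlike in leasing, the duration of a purchase is unknown when it is made. Moreover, the tree can have $2^n$ leaves, so a ratio logarithmic in the number of covered elements would be linear in $n$. We borrow three tools: the decomposition of a tree into paths by subtree size [15], the critical nodes of parallel tree contraction [16], and the bisection used in online tracking [17].

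### B. Contribution

We measure work by the number of QPs, and solve each MIQP with zero tolerance.

1. The warm start of [1] can be exponentially slower than a cold start, even with an exact model and with the rules used in its experiments (Theorem 1).
2. A deterministic policy comes within a factor $O(\log n\log\log n)$ of the clairvoyant chronological schedule defined in Section IV (Theorem 2). No stability, controllability, or bound on the model errors is assumed. This is the main result.
3. No deterministic policy that observes only bounds and binary-feasible solutions has a ratio $o(\log n)$. The chronological cold start and the chronological warm start of [1] both have ratio $\Omega(n)$ (Theorem 3). The systems used here are time varying and grow with the horizon.

The best ratio in this class of policies is thus determined up to a factor $\log\log n$.

### C. Article Organization

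Section II recalls the warm start of [1], and Section III shows that its frontier can blow up. Section IV defines the benchmark. Sections V and VI construct and analyze the policy. Section VII proves the lower bounds, and Section VIII concludes. The Appendix builds the systems used in Section VII.

### D. Notation

We write $|\cdot|$ for the Euclidean norm of a vector and the length of a binary string, and a prime for transposition. A string $z$ is *below* $w$ if $w$ is a prefix of $z$, possibly $z$ itself. The string of $j$ zeros is $0^j$.

## II. Hybrid MPC via Warm-Started Branch and Bound

### A. The Optimal Control Problem

Consider a Mixed Logical Dynamical (MLD) system [2]
$$x_{\tau+1}=Ax_\tau+Bu_\tau+e_\tau,\qquad (x_\tau,u_\tau)\in\mathcal D .$$
Here $\mathcal D$ is a polyhedron containing the origin, $e_\tau$ is the model error, and $m$ entries $v_\tau$ of $u_\tau$ are binary. At step $\tau$ the controller solves
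$$
\begin{aligned}
\theta_\tau:=\min\ &\sum_{t=0}^{T}|Qx_{t|\tau}|^2+\sum_{t=0}^{T-1}|Ru_{t|\tau}|^2\\
\text{s.t. }&x_{0|\tau}=x_\tau,\quad x_{t+1|\tau}=Ax_{t|\tau}+Bu_{t|\tau},\\
&(x_{t|\tau},u_{t|\tau})\in\mathcal D,\quad v_{t|\tau}\in\{0,1\}^m,\quad t=0,\dots,T-1,
\end{aligned}\tag{1}
$$
and applies the first input of an optimal solution. We let $n:=Tm$. As in [1, Appendix A-B], the data may depend on the absolute time $\tau+t$.

A *run* is a finite closed-loop trajectory along which (1) is feasible. Algorithms are compared on the same run. We fix a QP solver whose output depends only on the QP, and is either a primal-dual optimum or a certificate of infeasibility.

### B. The Shifted Cover

The B&B algorithm of [1] keeps a cover of $\{0,1\}^n$ by disjoint sets, each of which fixes some binaries and relaxes the others to $[0,1]$. It also keeps a lower bound for each set and an upper bound $\bar\theta$.

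Each iteration selects a set with bound less than $\bar\theta$ and solves its QP. If the value is at least $\bar\theta$, the set is pruned. Otherwise, a binary-feasible solution updates $\bar\theta$, and any other solution causes a split. The two children inherit the multipliers, which give them bounds no smaller than the parent's value.

Between steps, the sets that disagree with the applied binaries are dropped. The others are shifted by one stage, with the new last stage left free. We use three facts.

**(F1)** [1, Lemma 1] Shifting feasible multipliers by one stage and padding them with zeros preserves dual feasibility.

**(F2)** [1, Theorem 1] This shift changes the dual cost by
$$-|Qx_\tau|^2-|Ru_\tau|^2+\pi_2+\pi_3-e_\tau'\lambda_1 .$$
Here $\lambda_1$ is the multiplier of the first dynamics constraint, and
$$\pi_2=|\rho_0/2-Qx_\tau|^2+|\sigma_0/2-Ru_\tau|^2 .$$
At a primal-dual optimum, $\rho_t=2Qx_{t|\tau}$ and $\sigma_t=2Ru_{t|\tau}$. The term $\pi_3\ge0$ is the inner product of the first-stage inequality multipliers with their slacks at $(x_\tau,u_\tau)$.

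**(F3)** [1, Corollary 1] A certificate of infeasibility is a set of feasible multipliers with $\rho=\sigma=0$ and positive dual cost. Its shift is again a certificate if the cost stays positive, which is always the case when $e_\tau'\lambda_1=0$.

A shifted certificate gives the bound $\infty$ while it remains a certificate, and $0$ otherwise.

The experiments in [1, Section IX-C] select the set with the least bound (*best first*), split on the earliest free binary (*chronological branching*), and begin every step with $\bar\theta=\infty$.

## III. Growth of the Shifted Cover

Every split is forgotten after at most $T$ steps. This does not keep the cover small.

Let $T\ge2$, $p:=1/(4T)$, and $q\in(0,1]$. Consider the system with state $(x_1,x_2)$, continuous input $u$, and binary input $v$ given by
$$
\begin{gathered}
x_1^+=u-pv,\qquad x_2^+=x_2,\\
x_1\ge x_2,\qquad u\ge x_2-qv,\qquad u\ge x_2-q(1-v).
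\end{gathered}\tag{2}
$$
The stage cost is $u^2$, the initial state is $(1,1)$, and there are no model errors.

**Theorem 1.** *For system (2), the warm start of [1] solves at least $2^{T-1}$ QPs at every step $\tau\ge T$ in each of the following cases.*

*(a) $q=1$, with any selection and branching rules. A cold start that branches on a fractional binary solves at most $3$ QPs.*

*(b) $q=p$, with the rules of the experiments in [1]. A cold start with the same rules solves at most $2T+1$ QPs.*

*Proof.* In the first $T-1$ stages the constraints reduce to $u\ge1+pv$. In the last they reduce to $u\ge1-q\min\{v,1-v\}$. Put $\delta:=2p+p^2$ and $g:=q-q^2/4$, and note that $T\delta<3/4$.

Consider a set that fixes $j$ of the first $T-1$ binaries to one. Its value is $T+j\delta$ if the last binary is fixed. Otherwise its value is $T+j\delta-g$, and the last binary is the only fractional one in its unique solution. Hence $\theta_\tau=T$, the applied input is $(u,v)=(1,0)$, and the state never changes.

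(a) The cold start solves the root and at most its two children. Since $g=3/4$, every set whose last binary is free has value less than $T$, and must be solved and split. Thus all sets of every final cover fix the last binary. After $T-1$ shifts, all sets of the initial cover fix the first $T-1$ binaries. There are $2^{T-1}$ of them, and each is solved.

(b) Now $g<\min\{\delta,1/4\}$. Sets with $j\ge1$ have value greater than $T$, so best first never selects their children. The cold start therefore solves only all-zero prefixes and their siblings.

By (F1), inherited multipliers are dual feasible for the problem with horizon $T-1$. Every inherited bound is therefore at most $T-1+T\delta<T-g$. Every child created in the current step has bound at least $T-g$. Consequently, all sets of the initial cover are solved while $\bar\theta=\infty$, and all are split.

Take any binary sequence that vanishes before time $\tau\ge T$. At the end of step $0$ its window, which is all zero, is a singleton of the cover. At each later step up to $\tau$, the shift frees only the last binary, and the split fixes it again. So the initial cover at step $\tau$ has $2^{T-1}$ sets, all of which are solved. ∎

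The stage cost in (2) does not vanish, so there is no conflict with the asymptotic results of [1, Section VII].

## IV. The Clairvoyant Benchmark

From now on branching is chronological. A *node* at step $\tau$ is a binary string of length at most $(\tau+T)m$ that is below the applied sequence $(v_0,\dots,v_{\tau-1})$. The applied sequence itself is the *root*, and nodes of maximal length are *complete*. With this convention the shift does not rename nodes.

Let $\theta_\tau(z)$ be the value of the relaxation of (1) that fixes the binaries in $z$. If $z$ is a node at steps $r\le\tau$, let $\beta_{r,\tau}(z)$ be the bound obtained by solving $z$ at step $r$ and shifting the multipliers to step $\tau$. Then
$$\beta_{r,\tau}(z)\le\theta_\tau(z),\qquad \beta_{\tau,\tau}(z)=\theta_\tau(z).\tag{3}$$
The solve at step $r$ *settles* $z$ at step $\tau$ if $\beta_{r,\tau}(z)>\theta_\tau$, or if $r=\tau$ and the solution is binary feasible.

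**Definition 1.** Let $w$ be a node at steps $\tau_1,\dots,\tau_2$. The triple $(w,\tau_1,\tau_2)$ is a *lease* if, for all $\tau_1\le r\le\tau\le\tau_2$ and every node $z$ below $w$ at step $r$, solving $z$ at step $r$ settles it at step $\tau$. The lease is *active* at steps $\tau_1,\dots,\tau_2$.

A *schedule* is a set of leases such that, at every step, every complete node is below the node of an active lease. We denote by $\mathrm{OPT}$ the least size of a schedule.

A solver that knows the future can solve the node of each lease once, at step $\tau_1$. With $\mathrm{OPT}$ QPs it obtains an optimal solution, and a proof of optimality, at every step.

A lease asks more than the survival of this one bound: later and deeper solves must succeed too. This excludes a multiplier that happens to suit the future disturbances when a newer one would not. Theorem 3(c) shows that some such restriction is needed. The next proposition shows that it admits the prunings guaranteed by a uniform estimate of the decay of the bounds.

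**Proposition 1.** *(a) Suppose that the shift from step $\tau$ to $\tau+1$ lowers no bound by more than $\Delta_\tau$. If $w$ is a node at steps $\tau_1,\dots,\tau_2$ and*
$$\theta_{\tau_1}(w)-\sum_{i=\tau_1}^{\tau-1}\Delta_i>\theta_\tau\qquad\text{for }\tau=\tau_1,\dots,\tau_2,$$
*then $(w,\tau_1,\tau_2)$ is a lease.*

*(b) Suppose that every node of value exactly $\theta_\tau$ returns a binary-feasible solution. Then $\mathrm{OPT}$ is at most twice the number of QPs solved by a chronological cold start.*

*Proof.* (a) For $z$ below $w$, we have $\theta_r(z)\ge\theta_r(w)\ge\beta_{\tau_1,r}(w)$. Hence
$$\beta_{r,\tau}(z)\ge\theta_r(z)-\sum_{i=r}^{\tau-1}\Delta_i\ge\theta_{\tau_1}(w)-\sum_{i=\tau_1}^{\tau-1}\Delta_i>\theta_\tau .$$

(b) Each final leaf $w$ of the cold start, and each node below it, has value at least $\theta_\tau$. So $(w,\tau,\tau)$ is a lease. The number of leaves exceeds the number of splits by one. ∎

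For an exact model, (F2) and (F3) show that $\Delta_\tau$ can be taken to be the stage cost. With model errors, if all subproblems are feasible and $|\lambda_t|\le\Lambda$, it suffices to add $\Lambda|e_\tau|$.

## V. Construction of the Re-Solve Policy

Suppose that many leaves fail below the node $w$ of an active lease. Solving $w$ would stop the failures, but $w$ is unknown. The policy divides the tree into paths and looks for such nodes by bisection on each path. Failed leaves pay for the searches, at a constant number of QPs per leaf on average.

### A. Segments and Cells

The policy stores a binary tree of nodes and the multipliers of the latest solve of each node. The *bound of a leaf* is the maximum of zero and the stored bounds on its path to the root. The *size* $s(z)$ is the number of leaves below $z$.

Let $L:=\lceil\log_2 2n\rceil$ and $M:=2^L$. The *base* $b$ of a node is the largest element of
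$$\{1,2,4,\dots,M,2M,3M,\dots\}$$
that does not exceed its size. Its *width* is $W:=\min\{b,M\}$, so that $b\le s<b+W\le2b$. At most one child of a node has the same base as the node. Adjacent nodes of equal base therefore form vertical paths, which we call *segments*. A node or a segment is *large* if its width is $M$.

Each segment is partitioned into subpaths called *cells*, and each cell holds a nonnegative *credit*. The *span* of a cell is the size of its top node minus the size of its bottom node.

When a split changes the base of a node, the node leaves the top of its segment. If it now has the base of its parent, it joins the lowest cell of the parent's segment. Otherwise it forms a new segment, with one cell and no credit. Each new leaf does the same.

Between steps, the policy keeps the subtree below the new root, with its cells, credits, and shifted multipliers. At step $0$, or if the new root is not in the tree, it starts from the root alone.

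### B. The Iteration

Each step begins with $\bar\theta=\infty$, and every binary-feasible solution found is used to lower $\bar\theta$. While some leaf has bound less than $\bar\theta$, the policy selects a leaf $f$ of least bound and does the following.

1. *Split.* Unless $f$ is complete, split it and update the sizes and segments. Solve $f$.

2. *Search.* Let $S_0\ni f,S_1,\dots,S_j$ be the segments met from $f$ towards the root, stopping at the first large one if there is any. Let $W_0<\dots<W_j$ be their widths. For $i=1,\dots,j$, *visit* $S_i$ as follows, where $J$ is the cell in which the path from $f$ enters $S_i$.
   - Merge all cells of $S_i$ above $J$ into one cell $J^+$, and move their credit to $J$.
   - Add $\log_2(W_i/W_{i-1})$ to the credit of $J$.
   - If this credit is at least $L$, *fire* $J$. Let $\mu$ be the mean of the sizes of its top and bottom nodes. Replace $J$ by the cell of its nodes of size less than $\mu$ and the cell of the others, both without credit. Solve the bottom nodes of these two cells and of $J^+$, ignoring empty cells.

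3. *Exit.* If $S_j$ is large and does not contain the root, solve the parent of its top node.

4. *Refresh.* Solve every node whose size has just become a multiple of $M$.

Every iteration either splits a leaf or solves a complete leaf, which is not selected again in that step. So the step terminates. All bounds are then at least $\bar\theta$, and $\bar\theta=\theta_\tau$.

**Theorem 2.** *For every MLD system and every run, the policy solves each MIQP to global optimality, and the total number of QPs is at most*
$$24\,L\,(10+\ln L)\,\mathrm{OPT},\qquad L=\lceil\log_2 2n\rceil,$$
*where $\mathrm{OPT}$ is the chronological benchmark of Definition 1.*

The proof uses only the properties (3) of the bounds. It therefore also covers terminal penalties and constraints, with the shifts and assumptions of [1, Section VIII].

## VI. Competitive Analysis

Let $I$ be the total number of iterations in the run. Within an iteration, sizes are measured after the split.

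### A. Three Preliminary Lemmas

**Lemma 1.** *The policy solves at most $6I$ QPs.*

*Proof.* Rules 1 and 3 solve at most $2I$ QPs. An iteration creates credit $\log_2(W_j/W_0)\le L$, and a firing destroys at least $L$. So there are at most $I$ firings, each with at most three QPs. Finally, a split increments at most $n$ sizes, and a node needs at least $M-1\ge n$ increments per refresh. So Rule 4 solves at most $I$ QPs. ∎

**Lemma 2.** *If the policy solves a node $z$ below $w$ while a lease $(w,\tau_1,\tau_2)$ is active, it selects no leaf below $z$ for the rest of the lease.*

*Proof.* At each such step $\tau$, the latest solve of $z$ settles it. The least leaf bound is at most $\theta_\tau$, since some leaf contains an optimal assignment. So a stored bound greater than $\theta_\tau$ prevents the selection. If instead $z$ was solved at step $\tau$ with a binary-feasible solution, every leaf below it has bound at least $\theta_\tau(z)\ge\bar\theta$. ∎

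Let $\kappa(z):=\lfloor s(z)/M\rfloor$. A node is *critical* if it has a large child and its value of $\kappa$ exceeds those of both children. A critical node is the bottom of its segment.

**Lemma 3.** *The path from the selected leaf enters every segment after $S_j$ at a critical node. A tree with $h$ internal nodes has at most $h/M$ critical nodes.*

*Proof.* Let $z$ be such an entry node. Its child on the path is large and has a smaller base. Its other child has size at most $s(z)-M$. So $z$ is critical.

For the count, we show by induction that at most $\max\{\kappa(z)-1,0\}$ critical nodes lie below any node $z$. If neither child is large, there are none. If both are large, there are at most $\kappa(z0)+\kappa(z1)-1\le\kappa(z)-1$. If only the child $z'$ is large, there are at most $\kappa(z')-1$, plus one if $\kappa(z)>\kappa(z')$. The root has size $h+1$, which gives the claim. ∎

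### B. Iterations Inside a Lease

Fix a lease $(w,\tau_1,\tau_2)$. An iteration is *inside* it if the lease is active and the selected leaf $f$ is below $w$. Such an iteration is *far* if the path from $f$ to $w$ meets a large segment other than that of $w$. Otherwise it is *near*. Put
$$C:=7L+\sum_{k=1}^{L}\lceil L/k\rceil,\qquad\text{so that}\qquad 8\le C\le L(9+\ln L).$$

**Lemma 4.** *A lease has at most $2C$ near iterations.*

*Proof.* Call a leaf below $w$ *exposed* if no node on its path to $w$, endpoints included, has been solved during the lease. By Lemma 2, each inside iteration selects an exposed leaf, and Rule 1 then reduces their number. Hence the number of exposed leaves bounds the number of remaining inside iterations.

We may thus assume that $s(w)>C$ at the first inside iteration. From then on the segment of $w$ is never $S_0$. Near iterations visit it, and far iterations do not. Any other iteration that visits it during the lease enters strictly above $w$.

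Divide the rest of the lease, starting with that iteration, into maximal *periods* in which the base of $w$ is constant. We claim that a period has at most $C$ near iterations. Let $W$ be the width of $w$. During the period, no node below $w$ leaves the segment of $w$.

*First phase.* This phase lasts until the cell of $w$, or a lower cell of its segment, fires. Let $J^*$ be the lowest cell entered so far by a near iteration of the period.

The merging rule puts $w$ in $J^*$ or in the cell immediately above it. Visits that enter above $w$ preserve this, and take no credit from these two cells during the phase. A near iteration that enters $J^*$ or a lower cell collects all the credit above that cell. Therefore all the credit deposited on this segment by near iterations of the period lies in $J^*$ or in the cell of $w$.

Each deposit is at least one, and a cell fires when its credit reaches $L$. So the phase has at most $2L$ near iterations. The firing that ends it solves the bottom node of the resulting cell of $w$, which is either $J^+$ or one of the two parts of $J$.

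*Second phase.* We show that the bottom node $z$ of the cell of $w$ has, from now on, always been solved during the lease. While this holds, Lemma 2 shows that no selected leaf is below $z$. This has three consequences.

- No lower cell is visited, and no node joins the segment. So the cell of $w$ is never merged, and loses credit only by firing.
- Every inside iteration enters the segment in the cell of $w$, strictly above $z$. By Lemma 3, it is near.
- The cell of $w$ changes only by losing top nodes or by firing. A firing solves its new bottom node, which preserves the property.

The span of this cell grows, by one, only when the path of an iteration enters it above its bottom node. By Lemma 3, that iteration visits the segment and adds credit to the cell. So the span grows by at most $L$ from one firing to the next, and each firing at least halves it.

Initially the span is less than $W$. By induction, it is less than $W/2^k+L$ just after the $k$th firing of this cell in the phase. Until the next one,
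$$\text{span}<W/2^k+2L.\tag{4}$$

The number of exposed leaves is at most $s(w)-s(z)$, which is at most the span. So once $W/2^k\le2L$, fewer than $4L$ inside iterations remain.

Before that, $k<L$, and (4) gives a span less than $W/2^{k-1}$. Suppose that an inside iteration enters the cell at $a$, coming from the child $a'$. The subtrees of $a'$ and $z$ are disjoint, so
$$s(a')\le s(a)-s(z)<W/2^{k-1}.$$
Widths are powers of two, so the width of $a'$ is at most $W/2^k$. The iteration thus deposits at least $\max\{k,1\}$, and the next firing comes within $\lceil L/\max\{k,1\}\rceil$ inside iterations.

Altogether, the period has at most $2L+L+\sum_{k=1}^{L}\lceil L/k\rceil+4L=C$ near iterations, as claimed.

*Number of periods.* A second period starts when $s(w)$ reaches a base value $b>C$. If $b$ is a multiple of $M$, Rule 4 solves $w$, and no inside iteration follows. Otherwise $w$ is not large, and all inside iterations of this period are near. Before $s(w)$ could reach $2b$, the period would need at least $b>C$ of them. So there is no third period. ∎

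### C. Proof of Theorem 2

Fix a schedule of size $\mathrm{OPT}$. Every iteration belongs to at least one of the following classes.

*Iterations inside no lease of the schedule.* Here the selected leaf $f$ is not complete, since active leases cover all complete nodes. So $f$ is split, and is never selected again. The complete nodes below $f$ are covered by leases whose nodes are strictly below $f$. Hence there is a lease node below each child of $f$. A set of $\mathrm{OPT}$ strings has fewer than $\mathrm{OPT}$ such branching points, which bounds the size of this class.

*Iterations near for some lease.* By Lemma 4, there are at most $2C\cdot\mathrm{OPT}$.

*Iterations far for some lease.* In such an iteration, Rule 3 solves a node $z$ below the node of the lease, and $z$ is critical by Lemma 3. By Lemma 2, no leaf below $z$ is selected in the rest of the step. So $z$ is still critical at the end of the step, and different far iterations of that step give different nodes $z$.

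Their number in one step is therefore at most $1/M$ times the final number of internal nodes. Each internal node comes from one iteration and stays in the tree for at most $T$ steps. Summing over the run gives at most $TI/M\le I/2$ far iterations.

It follows that $I\le(1+2C)\,\mathrm{OPT}+I/2$. By Lemma 1, the number of QPs is at most
$$(24C+12)\,\mathrm{OPT}\le24L(10+\ln L)\,\mathrm{OPT}.\qquad∎$$

### D. A Guarantee for Each Step

Theorem 2 concerns the whole run. Alternating with a second solver adds a bound for each step.

**Corollary 1.** *Take any cold-start solver, with any branching rule, that needs $c_\tau$ QPs at step $\tau$. After each iteration of the policy, let it solve as many QPs as that iteration did, and stop when either method finishes. The combination solves at most $2c_\tau+n+3L+2$ QPs at step $\tau$, and at most twice the bound of Theorem 2 over the run.*

*Proof.* Before its last iteration of the step, the policy has solved fewer than $c_\tau$ QPs. One iteration solves at most $n+3L+2$. The proof of the bound in Theorem 2 remains valid if a step is interrupted between iterations. ∎

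On both systems of Theorem 1, this gives $O(T)$ QPs per step.

## VII. Limits of Online Policies

A *bound-based policy* chooses deterministically which node of the current problem to solve next. It observes only the applied binaries, the bounds that its solves have produced so far, and the binary-feasible assignments it has found. It ends a step only when these bounds prove optimality. The policy of Section V is of this kind.

**Theorem 3.** *Let $m=1$ and $T\ge16$. The following hold for time-varying MLD systems with model errors, whose dimension and number of constraints are polynomial in $T$.*

*(a) Every bound-based policy has a run on which it solves at least $\frac17\lfloor\log_2T\rfloor\,\mathrm{OPT}$ QPs.*

*(b) There is one run on which the cold start and the warm start of [1], both with chronological branching, each solve $\Omega(T)\,\mathrm{OPT}$ QPs.*

*(c) If Definition 1 is required only for $z=w$ and $r=\tau_1$, then every bound-based policy has ratio $\Omega(T)$ to the resulting benchmark.*

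### A. Prescribing the Inherited Bounds

We use a run of $N$ steps in which only the $K$ binaries at absolute times $N,\dots,N+K-1$ may be nonzero. A *word* $z$ of length at most $K$ stands for the node $0^Nz$. A word of length $K$ is *full*, and we identify it with its extensions by zeros. Prefixes of $0^N$ are identified with the empty word.

**Lemma 5.** *Let $N+K\le T-1$. For each $\tau<N$, let $X_\tau$ be a set of words that is closed under extension, contains every nonzero full word, and contains no prefix of $0^K$. Label each triple $(z,r,\tau)$ with $r<\tau<N$ and $z\in X_r\cap X_\tau$ as valid or invalid. Then there is a run with $\theta_\tau=1$, zero applied inputs, and the following properties.*

1. *A word $z$ has value $(3+|z|/K)^2$ if $z\in X_\tau$, value $1$ if $z=0^K$, and value $0$ otherwise. Its solution is binary feasible exactly when it is full.*
2. *For a labeled triple, $\beta_{r,\tau}(z)$ depends only on $|z|$ and the label. It is greater than $1$ if the triple is valid, and negative otherwise. If $z\notin X_r$, then $\beta_{r,\tau}(z)=\theta_r(z)$.*
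3. *All other nodes are infeasible, and their certificates survive every shift.*

*Proof.* See the Appendix. ∎

The $2N$ leases $(0^t1,0,t)$ and $(0^{N+K},t,t)$, for $t<N$, cover everything except the nonzero full words. A bound-based policy learns nothing about the labels of step $\tau$ before that step. We may therefore choose them after simulating it on the earlier steps.

### B. Proof of Theorem 3

Let $H:=\lfloor\log_2T\rfloor-1\ge3$ and $N:=2^H$. Then $N+2H\le T-1$.

(a) Let $K:=2H$. Let $X_\tau$ consist of the words of length at least $H$ that are not prefixes of $0^K$. Each of the $N-1$ nonzero words of length $H$ is the root of a subtree of height $H$, which we call a *block*.

For $z$ in a block, let $\varphi_\tau(z)$ be the largest $r$ such that the words below $z$ solved at steps $r,\dots,\tau-1$ cover all full words below $z$. Put $\varphi_\tau(z):=-1$ if there is no such $r$. This number is at least the step of any earlier solve of $z$, and at least the smaller of its values at the two children.

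At step $\tau$, descend from the root of each block, always to a child with the smaller $\varphi_\tau$. Along this path $\varphi_\tau$ does not increase. Label $(z,r,\tau)$ invalid exactly when $z$ is on one of these paths and $r\le\varphi_\tau(z)$. Every bound the policy holds on a path is then useless, so it must solve a word on each path. Its total number $E$ of QPs satisfies
$$E\ge N(N-1).\tag{5}$$

For a word $w$ in a block, cut the run into consecutive intervals. End each one as soon as the words below $w$ solved within it cover all full words below $w$. Throughout an interval that starts at $\tau_1$, we have $\varphi_\tau(w)<\tau_1$. If $(z,r,\tau)$ is invalid and $z$ is below $w$, then $w$ is also on the path, and
$$r\le\varphi_\tau(z)\le\varphi_\tau(w)<\tau_1 .$$
Hence each interval is a lease for $w$.

A solve of $z$ covers a fraction $2^{|w|-|z|}$ of the full words below $w$. So $w$ has at most $1+\sum2^{|w|-|z|}$ intervals, where the sum is over all solves below $w$. Summing over all words $w$ in the blocks and using (5), we get at most $2N(N-1)+2E\le4E$ intervals.

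One of the $H+1$ levels of the blocks therefore has at most $4E/(H+1)$ intervals, and its leases cover the blocks at all steps. The words $0^j1$ with $H\le j<2H$ need one lease each. By (5) and $N-1\ge H+1$,
$$\mathrm{OPT}\le\frac{4E}{H+1}+H+2N\le\frac{7E}{H+1}.$$

(b) Let $K:=H$. Let $X_0$ be the set of nonzero full words, and for $\tau\ge1$ add all words that start with $1$. Label a triple valid exactly when its word starts with $0$.

Take one lease for each nonzero full word. It lasts the whole run if the word starts with $0$, and only step $0$ otherwise. Take one more for the word $1$ at each later step. This shows that $\mathrm{OPT}\le4N$.

At every step, the cold start solves the $N/2-1$ words that start with $0$ and are not full, since they have value $0$. The warm start separates all full words at step $0$, and never merges them. Those that start with $1$ inherit no positive bound, so it solves at least $N/2$ QPs at every later step. Both totals are $\Omega(N^2)$.

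(c) Let $K:=H$, and let $X_\tau$ be the set of nonzero full words. Label all triples with $\tau<N/2$ valid. For each such word $z$, let $r(z)<N/2$ be a step at which the policy did not solve $z$, or $0$ if there is none. For $\tau\ge N/2$, label $(z,r,\tau)$ valid exactly when $r=r(z)$.

The policy solves each word at all of the first $N/2$ steps, or at all of the last $N/2$. This takes at least $N(N-1)/2$ QPs. The relaxed benchmark solves $z$ only at steps $0$ and $r(z)$, and needs at most $4N$ QPs in total. ∎

## VIII. Conclusions

A warm start that only refines its frontier can lose an exponential factor to a cold start. A constant amortized number of additional solves per iteration, placed by bisection at internal nodes, brings chronological B&B within $O(\log n\log\log n)$ of the best schedule of leases. No bound-based policy can do better than $\Omega(\log n)$.

We have not closed the remaining factor $\log\log n$, and the lower bounds do not cover randomized policies or policies that inspect the model. The analysis counts QPs and ignores the cost of shifting multipliers and maintaining the tree. Its constants are too large to predict a gain at short horizons, and we have not tested the policy numerically.

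## Appendix: Proof of Lemma 5

*The system.* The state is $(\chi,\xi,y)\in\mathbb R^K\times\mathbb R\times\mathbb R^N$. The inputs are a scalar $u$ and a binary $v$, and the stage cost is $u^2$. The model keeps the state constant, with two exceptions: at absolute time $N$ it adds $u$ to $\xi$, and at time $N+i-1$ it adds $v$ to $\chi_i$, for $i=1,\dots,K$. At all other times the constraints force $v=0$.

Initially $\chi=0$ and $\xi=0$. The initial condition and the model errors make $y$ the unit vector with $y_\tau=1$ at step $\tau$. For a word $z$, put
$$d(\chi,z):=\sum_{i:\,z_i=0}\chi_i+\sum_{i:\,z_i=1}(1-\chi_i),\qquad \alpha_z:=3+|z|/K .$$
For $z\in X_r$, let $c_{z,r}(\tau)$ equal $\alpha_z$ if $\tau=r$, equal $5/2$ if $(z,r,\tau)$ is valid, and equal $0$ otherwise. At absolute time $T-1$ we impose the *cuts*
$$
\begin{aligned}
\xi&\ge\textstyle\sum_\tau c_{z,r}(\tau)\,y_\tau-10\,d(\chi,z)\qquad(r<N,\ z\in X_r),\\
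\xi&\ge\textstyle\sum_\tau y_\tau-10\,d(\chi,0^K).
\end{aligned}
$$
These constraints are linear, hold at the origin, and lie within the horizon at every step $\tau<N$. The QP of a word minimizes $\xi^2$ subject to the cuts, over the vectors $\chi\in[0,1]^K$ that agree with the word. By stationarity, the multipliers of the cuts sum to $2\xi$.

*Values.* Fix a word $z$ and a step $r$. At $\chi=(z,\frac12,\dots,\frac12)$, the cut of any word that is not a prefix of $z$ has right-hand side at most $-1$.

If $z\in X_r$, the cut $(z,r)$ forces $\xi\ge\alpha_z$ for every admissible $\chi$. At the point above with $\xi=\alpha_z$, all other cuts are slack. So the value is $\alpha_z^2$, and every dual optimum puts weight $2\alpha_z$ on this cut and none on the others.

If $z\notin X_r$, no prefix of $z$ is in $X_r$. For $z=0^K$ the value is $1$, and only the last cut has a nonzero multiplier. For any other such word the value is $0$, and all multipliers of the cuts vanish.

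In particular, $\theta_r=1$. A word that is not full has a strictly smaller value than every full word below it, so its solution is not binary feasible. This proves Property 1.

*Shifted bounds.* Before time $N$, the constraints involve only $v$. The optimal input of every feasible subproblem is then zero, as is the applied input. So in (F2) the stage cost and $\pi_2$ vanish, and $\pi_3$ vanishes by complementary slackness. Only the model errors change the dual cost.

If $z\in X_r$, the $y$-component of $\lambda$ in these stages is $-2\alpha_zc_{z,r}$. Summing (F2) from step $r$ to step $\tau$ gives
$$\beta_{r,\tau}(z)=\alpha_z^2+2\alpha_z\big(c_{z,r}(\tau)-\alpha_z\big)=\alpha_z\big(2c_{z,r}(\tau)-\alpha_z\big).$$
This is at least $4$ for a valid triple and negative otherwise. If $z\notin X_r$, the entries of the $y$-component of $\lambda$ are all equal. The entries of each error sum to zero, so the bound does not change. This proves Property 2.

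*Other nodes.* These fix to one a binary that the constraints force to zero, so they are infeasible. In a certificate $\sigma=0$, so stationarity makes the multipliers of the cuts sum to zero, and they all vanish. Hence $e_\tau'\lambda_1=0$ at every shift, and (F3) gives Property 3. ∎
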